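\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,bbm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\gr}[1]{\llbracket #1\rrbracket}
\numberwithin{equation}{section}

\begin{document}
\title{Myopic Mean-Variance Portfolio Selection\\ and Unscheduled Predictable Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
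\maketitle

\begin{abstract}
\noindent
Czichowsky (2013) formulates time-consistent and myopic mean-variance portfolio selection for square-integrable semimartingales whose drift may jump. His analysis uses the assertion that a predictable drift carries no risk over short periods. We show that this assertion holds exactly when the jumps of the drift are \emph{scheduled}, meaning that their dates are known some time in advance. A myopically efficient strategy exists if and only if the structure condition holds, the mean-variance tradeoff $K$ is square-integrable and the drift has scheduled jumps. One jump at a Brownian first passage time can destroy existence. For one risky asset satisfying the structure condition, we determine all limits of the discrete-time myopic strategies when each trading date is fixed at the preceding one: at unscheduled jumps, the usual position can be divided by any predictable factor between $1$ and $1+\Delta K$. We also construct an arbitrage-free market in which every sequence of deterministic partitions with vanishing mesh gives the extreme factor $1+\Delta K$. In contrast, Czichowsky's characterisation of the time-consistent strategy holds for arbitrary predictable jumps, and we supply a proof that covers them.
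\end{abstract}

\section{Introduction}
The one-period portfolio problem of Markowitz \cite{Ma} has a simple answer: one holds the expected price change divided by its variance and by the risk aversion. With more than one period there are several ways to proceed. The investor can commit to the strategy that is best at time zero, as in Li and Ng \cite{LN}. She can take her own future decisions as given, as proposed by Strotz in \cite{St} and carried out by Basak and Chabakauri in \cite{BC}. Or she can act myopically and solve the one-period problem anew in each period. For utility maximisation, a continuous-time version of the last approach is due to Kallsen \cite{Ka}.

In \cite{Cz}, Czichowsky formulates the second and the third approach for a general square-integrable semimartingale $S=S_0+M+A$. The resulting strategies are called \emph{locally mean-variance efficient} (LMVE) and \emph{myopically mean-variance efficient} (MMVE). Both are defined by a limit along partitions of the time interval, on the model of Schweizer's local risk minimisation \cite{S08}. While \cite{S08} needs the drift $A$ to be continuous, \cite{Cz} does without this assumption. The tool for this is Lemma 4.4 there. It states that, because $A$ is predictable, the conditional variance of its increments is negligible over short periods. From this it is deduced that the MMVE strategy is $\frac1\gamma\lambda$, where $dA=d\langle M\rangle\lambda$ and $\gamma$ is the risk aversion, and that the LMVE strategy is the sum of $\frac1\gamma\lambda$ and an intertemporal hedging demand.

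In this paper we determine how far the continuity of $A$ can really be relaxed. The answer depends on a distinction between two kinds of predictable times. The date of a central bank meeting is known before the meeting takes place, and we call such a time \emph{scheduled}. The time at which a Brownian motion reaches a barrier is predictable as well, but its value is not known at any earlier moment. If the drift jumps at a time of the second kind, an investor is unsure whether the jump will fall into the coming period. This timing risk can be of the same order as the risk in the size of the jump, however short the period is.

Our first main result (Theorem \ref{thm:MMVE}) says that an MMVE strategy exists if and only if $S$ satisfies the structure condition, the mean-variance tradeoff $K_T$ is square-integrable and the jumps of $A$ are scheduled. The necessity of the last condition is the main point. To prove it we construct, for any given market, one increasing sequence of deterministic partitions along which the timing risk of every unscheduled jump oscillates between its two extremes. The second main result (Theorem \ref{thm:limits}) concerns one risky asset satisfying the structure condition, and partitions in which each date is fixed at the preceding one. The limits of the discrete-time myopic strategies are then exactly the processes
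\[
\frac1\gamma\,\frac{\lambda}{1+r\Delta K},
\]
where $r$ is predictable, takes values in $[0,1]$ and vanishes outside the unscheduled jumps. One might hope that well chosen deterministic partitions always give $r=0$. Our third main result (Theorem \ref{thm:hidden}) is an arbitrage-free market with constant $K_T$ in which \emph{all} deterministic sequences with vanishing mesh give $r=1$. In this market the hedging demand is zero in continuous time, while in the limit of the discrete-time models it makes up the fraction $K_T/(1+K_T)$ of the position.

It follows that Lemma 4.4 and Proposition 4.16 of \cite{Cz}, and some statements derived from them, are false in the generality claimed; Remark \ref{rem:list} gives the list. The characterisation of LMVE strategies in \cite{Cz} is also proved there from Lemma 4.4, but it is correct. We show this in Theorem \ref{thm:LMVE} by replacing a Cauchy--Schwarz estimate with an integration by parts. The main convergence theorems of \cite{Cz} exclude timing risk by an explicit hypothesis and are not contradicted.

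Apart from \cite{Cz}, the closest earlier work concerns the approximation of compensators by their discrete-time versions. These converge weakly in $L^1$ (Rao \cite{Rao}), and strongly if the compensator is continuous. That strong approximation can fail in the presence of predictable jumps goes back to the counterexample of Dellacherie and Dol\'eans-Dade \cite{DD}. Jakubowski \cite{Ja}, Beiglb\"ock, Schachermayer and Veliyev \cite{BSV} and Siorpaes \cite{Si} get around the failure by taking convex combinations. To our knowledge, the criterion in terms of scheduled jumps and the description of all limits are new also in that context; see Corollaries \ref{cor:lemma} and \ref{cor:comp}. Jumps at predictable dates arise for instance in the models for overnight rates of Fontana, Grbac and Schmidt \cite{FGS}. Recent work on the convergence of time-consistent strategies, such as Desmettre \cite{De}, treats diffusions, where the present issue does not occur.

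Section \ref{sec:prelim} recalls the two notions of efficiency and introduces scheduled times. In Section \ref{sec:dt} we isolate the timing risk in a discretised market. Section \ref{sec:ct} settles existence in continuous time, and Section \ref{sec:conv} describes the limits of the discrete-time solutions. The predictable time behind our third result is constructed in the appendix.

\section{Formulation of the problem and preliminaries}\label{sec:prelim}
We work on a probability space $(\Omega,\F,P)$ with a finite horizon $T$ and a filtration $(\F_t)_{0\le t\le T}$ under the usual conditions, and use standard results from \cite{DM} and \cite{JS}. Jump times take values in $(0,T]\cup\{\infty\}$, and $\gr\sigma$ is the graph of $\sigma$ in $\Omega\times(0,T]$. We shall often use that, for a predictable time $\sigma$ and a martingale $N$,
\begin{equation}\label{eq:predstop}
N_{\sigma-}=E[N_T|\F_{\sigma-}]\quad\text{on }\{\sigma\le T\}.
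\end{equation}

The market is the one in \cite{Cz}. The price process $S=S_0+M+A$ is $\R^d$-valued, where $M$ is a square-integrable martingale and $A$ is predictable with square-integrable variation, both RCLL and null at zero. We fix a strictly increasing, integrable, predictable RCLL process $B$ with $B_0=0$ such that
\[
A=a\cdot B\qquad\text{and}\qquad\langle M\rangle=c\cdot B
\]
for predictable processes $a$ and $c$, the latter with values in the positive semidefinite matrices. Here the dot denotes integration. The finite measure $P_B(d\omega,dt)=P(d\omega)\,dB_t(\omega)$ is defined on all measurable subsets of $\Omega\times(0,T]$, and $E_B[\,\cdot\,|\,\cdot\,]$ is the conditional expectation under its normalisation. The set $\Theta$ of strategies consists of the predictable $\vt$ with $\int_0^T\vt^\top c\vt\,dB\in L^1(P)$ and $\int_0^T|\vt^\top a|\,dB\in L^2(P)$. It contains the constants. Strategies with the same gains $\vt\cdot S$ are identified.

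Put $\lambda=c^{-1}a$, using the pseudoinverse. The \emph{structure condition} (SC) says that $a=c\lambda$ $P_B$-a.e.\ and that the \emph{mean-variance tradeoff} $K=(\lambda^\top c\lambda)\cdot B$ is finite. Under (SC), the processes $A$ and $K$ jump at the same times.

\begin{defi}
A \emph{planned partition} $\tau$ is a sequence of stopping times $0=t_0\le t_1\le\dots\le T$ such that $t_{i+1}$ is $\F_{t_i}$-measurable, $t_i<t_{i+1}$ on $\{t_i<T\}$, and almost surely $t_i=T$ for large $i$. Its \emph{mesh} is $|\tau|=\|\sup_i(t_{i+1}-t_i)\|_{L^\infty(P)}$.
\end{defi}

Every deterministic partition is planned. We write $\Delta_iX=X_{t_{i+1}}-X_{t_i}$ and collect the one-period moments in the processes
\[
m^\tau(X)=\sum_iE[\Delta_iX|\F_{t_i}]\one_{(t_i,t_{i+1}]},\qquad
v^\tau(X,Y)=\sum_i\Cov[\Delta_iX,\Delta_iY|\F_{t_i}]\one_{(t_i,t_{i+1}]}.
\]
We abbreviate $v^\tau(X)=v^\tau(X,X)$ and $b^\tau=m^\tau(B)>0$. For initial capital $x$ and risk aversion $\gamma>0$, the conditional mean-variance criterion is
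\[
U_t(\vt)=E[x+\vt\cdot S_T|\F_t]-\frac\gamma2\Var[x+\vt\cdot S_T|\F_t].
\]
For a deterministic partition $\tau$ and $\vt,\delta\in\Theta$, set
\begin{align*}
u^\tau[\vt,\delta]&=\frac1{b^\tau}\sum_i\big(U_{t_i}(\vt)-U_{t_i}(\vt+\delta\one_{(t_i,t_{i+1}]})\big)\one_{(t_i,t_{i+1}]},\\
w^\tau[\vt]&=\frac1{b^\tau}\Big(m^\tau(\vt\cdot S)-\frac\gamma2v^\tau(\vt\cdot S)\Big).
\end{align*}
The first quantity is the loss from deviating for one period. The second evaluates the gains of one period on their own. The following are Definitions 4.1 and 4.15 of \cite{Cz}.

\begin{defi}\label{def:eff}
A strategy $\widehat\vt\in\Theta$ is \emph{LMVE} if
\[
\liminf_{n\to\infty}u^{\tau_n}[\widehat\vt,\delta]\ge0\quad P_B\text{-a.e.}
\]
for all $\delta\in\Theta$ and all increasing sequences $(\tau_n)$ of deterministic partitions with $|\tau_n|\to0$. A strategy $\widehat\vp\in\Theta$ is \emph{MMVE} if
\begin{equation}\label{eq:MMVE}
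\liminf_{n\to\infty}\big(w^{\tau_n}[\widehat\vp]-w^{\tau_n}[\vt]\big)\ge0\quad P_B\text{-a.e.}
\end{equation}
for all $\vt\in\Theta$ and all such sequences.
\end{defi}

Whether \eqref{eq:MMVE} can be satisfied will depend on the next notion.

\begin{defi}
A random time $s$ is \emph{scheduled} if there is a stopping time $\rho\le T$ such that $\rho<s$ and $s$ is $\F_\rho$-measurable. A process $X$ \emph{has scheduled jumps} if $\{\Delta X\ne0\}$ is contained, up to an evanescent set, in the union of the graphs of countably many scheduled times.
\end{defi}

Positive constants are scheduled, and scheduled times are predictable. Only the date has to be known in advance; nothing is required of the size of the jump. We now split off the unscheduled part of $J=\{\Delta B>0\}$.

\begin{lemma}\label{lem:Gamma}
There is a predictable set $\Gamma\subseteq J$ with the following properties.
\begin{itemize}
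\item[1)] $J\setminus\Gamma$ is covered by the graphs of countably many scheduled times.
\item[2)] $\Gamma\cap\gr s$ is evanescent for every scheduled time $s$.
\item[3)] If $\sigma$ and $\rho\le T$ are stopping times and $\gr\sigma\subseteq\Gamma$, then the regular version of $F(t)=P[\rho<\sigma\le t|\F_\rho]$ is almost surely continuous on $[0,T]$.
\end{itemize}
\end{lemma}
\begin{proof}
The countable unions of graphs of scheduled times form a class that is stable under countable unions. It therefore contains a set $D$ of maximal $P_B$-measure. Then $\Gamma=J\setminus D$ satisfies 1). For scheduled $s$, maximality gives $P_B(\Gamma\cap\gr s)=0$, and 2) follows since $\Delta B>0$ on $\Gamma$. For 3), let $s$ be the first time at which $F$ jumps by more than $\ve>0$, with $s=\infty$ if there is none. This time is scheduled, so that $\ve P[s\le T]\le P[\sigma=s\le T]=0$.
\end{proof}

Thus a process $\alpha\cdot B$ has scheduled jumps if and only if $\alpha=0$ $P_B$-a.e.\ on $\Gamma$. Being a predictable subset of $J$, the set $\Gamma$ is the union of the disjoint graphs of predictable times $\sigma_1,\sigma_2,\dots$, which we fix from now on.

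\section{Discrete Time}\label{sec:dt}
A one-period computation shows what to expect. Suppose that with probability $p$ the price jumps during the period by an independent amount with mean $\mu$ and variance one, and that it stays constant otherwise. The price change then has mean $\mu p$ and variance $p+\mu^2p(1-p)$. Hence the efficient position is
\begin{equation}\label{eq:oneperiod}
\frac1\gamma\,\frac{\mu}{1+(1-p)\mu^2},
\end{equation}
and for $\mu\ne0$ this is close to $\mu/\gamma$ only if $p$ is close to one. We show in this section that in a general market the role of $1-p$ is played by the predictable process
\[
r^\tau=\Big(1-\frac{b^\tau}{\Delta B}\Big)^+\one_J,
\]
which takes values in $[0,1]$. We call it the \emph{timing risk} of $\tau$. For a stopping time $\sigma$, we also define on $\{\sigma\le T\}$ the random variable
\[
p^\tau(\sigma)=\sum_iP[t_i<\sigma\le t_{i+1}|\F_{t_i}]\one_{\{t_i<\sigma\le t_{i+1}\}}.
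\]

Throughout this section, $(\tau_n)$ is a sequence of planned partitions with $|\tau_n|\to0$, and we replace the superscript $\tau_n$ by $n$. \emph{The symbol $o(1)$ denotes processes that tend to zero in $P_B$-measure, and in addition $P_B$-a.e.\ if the partitions are deterministic and increasing.} Sums and products of such terms, and their products with a fixed finite process, are again $o(1)$.

Let $(\underline t,\overline t]$ be the interval of $\tau_n$ that contains $t$. Let $\cP^n$ be the $\sigma$-field generated by the sets $\{(\omega,t):\omega\in F,\ t_i<t\le t_{i+1}\}$ with $F\in\F_{t_i}$. Testing against these sets gives
\begin{equation}\label{eq:condexp}
E_B[f|\cP^n]=\frac{m^n(f\cdot B)}{b^n}
\end{equation}
for every $f\in L^1(P_B)$, adapted or not. The next lemma is the differentiation argument of \cite{S08} and \cite{Cz}, extended to planned partitions.

\begin{lemma}\label{lem:diff}
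Let $f_n$ be measurable processes with $\sup_n|f_n|\in L^1(P_B)$ that converge $P_B$-a.e.\ to a predictable process $f$. Then $E_B[f_n|\cP^n]=f+o(1)$.
\end{lemma}
\begin{proof}
If $h$ is bounded, continuous and adapted, the $\cP^n$-measurable processes $(h_{\underline t})$ converge boundedly to $h$. Hence $E_B[h|\cP^n]\to h$ in $L^1(P_B)$. Such $h$ form an algebra that contains the constants and generates the predictable $\sigma$-field, so they are dense among the predictable elements of $L^1(P_B)$. Since conditional expectations are contractions and $f_n\to f$ in $L^1(P_B)$, we get $E_B[f_n|\cP^n]\to f$ in $L^1(P_B)$. For increasing deterministic partitions, $(\cP^n)$ is a filtration. The convergence then also holds almost everywhere by Hunt's lemma (\cite{DM}, V.45), i.e.\ dominated convergence for conditional expectations along a filtration.
\end{proof}

\begin{prop}\label{prop:asymp}
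Let $N$ be a square-integrable martingale and $X=\alpha\cdot B$, where $\alpha$ is predictable and $V=\int_0^T|\alpha|\,dB\in L^2(P)$. Then:
\begin{itemize}
\item[1)] $v^n(N,X)/b^n=o(1)$.
\item[2)] $v^n(X)/b^n=r^n\alpha^2\Delta B+o(1)$.
\item[3)] If $\sigma$ is predictable and $\gr\sigma\subseteq J$, then $r^n_\sigma+p^n(\sigma)\to1$ on $\{\sigma\le T\}$ in probability, and almost surely for increasing deterministic partitions.
\item[4)] Every $\vt\in\Theta$ satisfies
\[
\frac{m^n(\vt\cdot S)}{b^n}=\vt^\top a+o(1),\qquad
\frac{v^n(\vt\cdot S)}{b^n}=\vt^\top c\vt+r^n(\vt^\top a)^2\Delta B+o(1).
\]
\end{itemize}
\end{prop}
\begin{proof}
1) As $X$ is predictable and of finite variation, integration by parts (\cite{JS}, I.4.49) gives
\[
\Delta_iN\,\Delta_iX=\int_{t_i}^{t_{i+1}}(N_{t-}-N_{t_i})\,dX_t+\int_{t_i}^{t_{i+1}}(X_t-X_{t_i})\,dN_t.
\]
Put $N^*=\sup_t|N_t|$. The same identity at intermediate times bounds the running value of the last integral by $4N^*V\in L^1(P)$, so this integral has conditional mean zero. By \eqref{eq:condexp}, $v^n(N,X)/b^n=E_B[f_n|\cP^n]$ with $f_n(t)=(N_{t-}-N_{\underline t})\alpha_t$. We have $|f_n|\le2N^*|\alpha|\in L^1(P_B)$, and $f_n\to0$ because $\underline t$ tends to $t$ strictly from below. So Lemma \ref{lem:diff} applies.

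2) Set $\alpha^n=E_B[\alpha|\cP^n]=\alpha+o(1)$ and $g_n(t)=(X_{\overline t}-X_{\underline t})\alpha_t$. Then $|g_n|\le V|\alpha|\in L^1(P_B)$ and $g_n\to\alpha^2\Delta B$. Therefore
\begin{equation}\label{eq:var}
0\le\frac{v^n(X)}{b^n}=E_B[g_n|\cP^n]-b^n(\alpha^n)^2=\alpha^2\Delta B-b^n(\alpha^n)^2+o(1).
\end{equation}
We first apply this to the strictly positive process $\alpha=(1+B)^{-2}$, for which $V\le1$. This shows that $(b^n-\Delta B)^+=o(1)$. Since $r^n\Delta B=(\Delta B-b^n)^+$, it follows that
\begin{equation}\label{eq:b}
b^n=(1-r^n)\Delta B+o(1).
\end{equation}
Inserting \eqref{eq:b} into \eqref{eq:var}, now for general $\alpha$, proves 2).

3) For $\alpha=\one_{\gr\sigma}/\Delta B$ we have $X=\one_{\gr{\sigma,T}}$, and \eqref{eq:b} gives $m^n(X)=b^n\alpha^n=(1-r^n)\one_{\gr\sigma}+o(1)$. At time $\sigma$, the left-hand side equals $p^n(\sigma)$. It remains to note that $P_B$ on $\gr\sigma$ corresponds to the finite measure $\Delta B_\sigma\,dP$, which is equivalent to $P$ on $\{\sigma\le T\}$.

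4) We have $m^n(\vt\cdot S)/b^n=E_B[\vt^\top a|\cP^n]$ and $v^n(\vt\cdot M)/b^n=E_B[\vt^\top c\vt|\cP^n]$. Now combine Lemma \ref{lem:diff} with 1) and 2) for $N=\vt\cdot M$ and $X=\vt\cdot A$.
\end{proof}

For $d=1$, the myopic investor who trades at the dates of $\tau$ holds $\frac1\gamma\lambda^\tau$, where $\lambda^\tau=m^\tau(S)/v^\tau(S)$, and $\lambda^\tau=0$ where the variance vanishes. Writing $P_M=c\,P_B$ for the measure associated with $\langle M\rangle$, we obtain the general form of \eqref{eq:oneperiod}.

\begin{cor}\label{cor:lambda}
If $d=1$ and $S$ satisfies (SC), then
\[
\lambda^n-\frac{\lambda}{1+r^n\Delta K}\longrightarrow0\quad\text{in $P_M$-measure.}
\]
\end{cor}
\begin{proof}
Part 4) of Proposition \ref{prop:asymp} with $\vt=1$ reads $m^n(S)/b^n=c\lambda+o(1)$ and $v^n(S)/b^n=c(1+r^n\Delta K)+o(1)$. Since $c>0$ $P_M$-a.e., we can divide.
\end{proof}

\section{Continuous Time}\label{sec:ct}
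By the previous section, the asymptotics of the one-period moments depend on the partitions only through $r^n$. We first show that scheduled jumps carry no timing risk in the limit.

\begin{lemma}\label{lem:sched}
For every sequence of planned partitions with $|\tau_n|\to0$, we have $r^n\to0$ $P_B$-a.e.\ outside $\Gamma$.
\end{lemma}
\begin{proof}
Since $r^n=0$ outside $J$, it suffices to show that $\liminf_nb^n_s\ge\Delta B_s$ almost surely on $\{s\le T\}$ for each scheduled time $s$. Let $\rho<s$ be such that $s$ is $\F_\rho$-measurable, and put $N_t=E[\Delta B_s\one_{\{s\le T\}}|\F_t]$. The event $\{\rho\le t_i<s\le t_{i+1}\}$ belongs to $\F_{t_i}$ because the partition is planned. On this event $\Delta_iB\ge\Delta B_s$, and therefore $b^n_s\ge N_{t_i}$. Thus $b^n_s\ge N_{\underline s}$ as soon as $|\tau_n|<s-\rho$. Finally, $N_{\underline s}\to N_{s-}=\Delta B_s$ by \eqref{eq:predstop}, as $B$ is predictable.
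\end{proof}

On $\Gamma$ the opposite can be arranged. The idea is to refine a partition one point at a time. If the new points are inserted from left to right, then at some stage the period containing the jump begins just before it, and the investor is almost sure that the jump will come. If they are inserted from right to left, then at some stage this period ends just after the jump, and the jump has a fair chance of coming as a surprise.

\begin{prop}\label{prop:osc}
There is an increasing sequence of deterministic partitions with $|\tau_n|\to0$ such that
\[
\liminf_{n\to\infty}r^n=0\qquad\text{and}\qquad\limsup_{n\to\infty}r^n=\one_\Gamma\qquad P_B\text{-a.e.}
\]
\end{prop}
\begin{proof}
We choose dyadic partitions $\pi_1\subsetneq\pi_2\subsetneq\cdots$ of $[0,T]$ inductively, starting from $\pi_1=\{0,T\}$. The sequence $(\tau_n)$ passes from $\pi_k$ to $\pi_{k+1}$ by adding one point at a time, in increasing order if $k$ is even and in decreasing order if $k$ is odd. We call the partitions from $\pi_k$ to $\pi_{k+1}$, both included, the $k$-th block. By Lemma \ref{lem:sched} and part 3) of Proposition \ref{prop:asymp}, it is enough to achieve for each $\sigma=\sigma_j$ that
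\begin{equation}\label{eq:osc}
\limsup_{n\to\infty}p^n(\sigma)=1\quad\text{and}\quad\liminf_{n\to\infty}p^n(\sigma)=0\qquad\text{a.s.\ on }\{\sigma\le T\}.
\end{equation}
On $\{\sigma\le T\}$, let $(s,u]$ and $(s',u']$ be the intervals of $\pi_k$ and $\pi_{k+1}$ that contain $\sigma$.

\emph{Even blocks.} One partition in the block contains the interval $(s',u]$. For this partition $p^n(\sigma)=N^u_{s'}$, where $N^u_t=P[\sigma\le u|\F_t]$ for each of the finitely many $u\in\pi_k$. As $\pi_{k+1}$ gets finer, $N^u_{s'}$ tends to $N^u_{\sigma-}$, which equals $1$ by \eqref{eq:predstop}. We take $\pi_{k+1}$ so fine that
\[
P\big[\sigma\le T,\ N^u_{s'}<1-1/k\big]\le2^{-k}\qquad\text{for }\sigma=\sigma_1,\dots,\sigma_k.
\]
The Borel--Cantelli lemma then gives the first half of \eqref{eq:osc}.

\emph{Odd blocks.} One partition in the block contains the interval $(s,u']$. For this partition $p^n(\sigma)=F_s(u')$, where $F_s(t)=P[s<\sigma\le t|\F_s]$ for each $s\in\pi_k$. By Lemma \ref{lem:Gamma}, $F_s$ is continuous. Put $Y_k=F_s(\sigma)$, which does not depend on $\pi_{k+1}$, and take $\pi_{k+1}$ so fine that
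\[
P\big[\sigma\le T,\ F_s(u')>Y_k+1/k\big]\le2^{-k}\qquad\text{for }\sigma=\sigma_1,\dots,\sigma_k.
\]
The sequence $(\tau_n)$ is now defined. By Borel--Cantelli, the second half of \eqref{eq:osc} follows once we show that $\liminf Y_k=0$ along the odd integers.

To that end, assume $P[\sigma\le T]>0$ and set $Q=P[\,\cdot\,|\sigma\le T]$. Let $\G_k$ be the $\sigma$-field on $\{\sigma\le T\}$ generated by the events $F\cap\{s<\sigma\le u\}$, where $(s,u]$ is an interval of $\pi_k$ and $F\in\F_s$. These $\sigma$-fields increase. Since $|\pi_k|\to0$, the time $\sigma$ is measurable with respect to $\G_\infty=\bigvee_k\G_k$, and hence so is every $Y_k$. For $0<\ve<1$, the continuity of $F_s$ gives on $\{s<\sigma\le u\}$ that
\[
Q[Y_k\le\ve|\G_k]=\frac1{F_s(u)}\int_s^u\one_{\{F_s(t)\le\ve\}}\,dF_s(t)=\frac{\ve\wedge F_s(u)}{F_s(u)}\ge\ve.
\]
Let $C\in\G_\infty$ be the event that $Y_k\le\ve$ for some odd $k\ge k_0$. Then $Q[C|\G_k]\ge\ve$ for all odd $k\ge k_0$, while $Q[C|\G_k]\to\one_C$ by L\'evy's zero-one law. So $Q[C]=1$. As $\ve$ and $k_0$ are arbitrary, the claim follows.
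\end{proof}

This gives the exact range of validity of Lemma 4.4 in \cite{Cz}.

\begin{cor}\label{cor:lemma}
Let $X=\alpha\cdot B$ with $\alpha$ predictable and $\int_0^T|\alpha|\,dB\in L^2(P)$. Then $v^n(X)/b^n\to0$ $P_B$-a.e.\ for every increasing sequence of deterministic partitions with $|\tau_n|\to0$ if and only if $X$ has scheduled jumps.
\end{cor}
\begin{proof}
By Proposition \ref{prop:asymp} and Lemma \ref{lem:sched}, $\limsup_nv^n(X)/b^n\le\one_\Gamma\alpha^2\Delta B$ for every such sequence. Equality holds for the sequence from Proposition \ref{prop:osc}.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:MMVE}
An MMVE strategy exists if and only if the following three conditions hold:
\begin{itemize}
\item[1)] $S$ satisfies (SC).
\item[2)] $K_T\in L^2(P)$.
\item[3)] $A$ has scheduled jumps.
\end{itemize}
It is then unique and equal to $\frac1\gamma\lambda$.
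\end{thm}
\begin{proof}
For $r\in[0,1]$ and each $(\omega,t)$, consider the concave function
\[
q_r(y)=y^\top a-\frac\gamma2\big(y^\top cy+r(y^\top a)^2\Delta B\big),\qquad y\in\R^d.
\]
By Proposition \ref{prop:asymp}, $w^n[\vt]=q_{r^n}(\vt)+o(1)$ for all $\vt\in\Theta$.

Assume 1)--3). Then $\lambda\in\Theta$, because $\int_0^T\lambda^\top c\lambda\,dB=\int_0^T|\lambda^\top a|\,dB=K_T$. Since $a=0$ on $\Gamma$, Lemma \ref{lem:sched} shows that $w^n[\vt]\to q_0(\vt)$ $P_B$-a.e.\ along every sequence in Definition \ref{def:eff}. As $a=c\lambda$, the function $q_0$ is maximal at $\frac1\gamma\lambda$, and so this strategy is MMVE.

Conversely, let $\widehat\vp$ be MMVE. We apply \eqref{eq:MMVE} to the sequence from Proposition \ref{prop:osc} and to the countably many constant strategies $y\in\Q^d$. For $P_B$-almost every $(\omega,t)$ and every accumulation point $r$ of $(r^n(\omega,t))$, this shows that $\widehat\vp(\omega,t)$ maximises $q_r$. Hence
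\begin{equation}\label{eq:foc}
a=\gamma c\widehat\vp+\gamma r\,\Delta B\,(\widehat\vp^\top a)\,a.
\end{equation}
Almost everywhere we may take $r=0$, so that $a=\gamma c\widehat\vp$. Thus $a$ lies in the range of $c$, which gives $a=c\lambda$ and $\lambda^\top c\lambda=\gamma\widehat\vp^\top a$. Since $\widehat\vp\in\Theta$, we obtain 1) and 2). Moreover $c(\gamma\widehat\vp-\lambda)=0$, so $\widehat\vp$ and $\frac1\gamma\lambda$ have the same gains. On $\Gamma$ we may also take $r=1$ in \eqref{eq:foc}, and comparing the two equations yields $\widehat\vp^\top a=0$. Then $\widehat\vp^\top c\widehat\vp=0$, hence $c\widehat\vp=0$ and $a=0$ almost everywhere on $\Gamma$. This is 3).
\end{proof}

The partitions in Proposition \ref{prop:osc} are tailored to the market. In the simplest model with an unscheduled jump, the dyadic partitions already have the same effect on existence.

\begin{example}\label{ex:BM}
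There is an arbitrage-free market with bounded $K_T$ in which no strategy satisfies \eqref{eq:MMVE}, even if this is required only along the dyadic partitions. Along these, the discrete-time myopic strategies do not converge in $P_M$-measure.

Let $W$ be a Brownian motion, $\sigma$ its first passage time to $1$, $Z$ an independent standard normal variable and $\mu>0$. Consider
\[
S_t=W_t+(\mu+Z)\one_{\{\sigma\le t\}}
\]
in its augmented natural filtration. The density $\exp\big(-(\mu Z+\mu^2/2)\one_{\{\sigma\le T\}}\big)$ defines an equivalent martingale measure. With $B_t=t+\one_{\{\sigma\le t\}}$ we have $c=1$, $\lambda=\mu\one_{\gr\sigma}$ and $K_T=\mu^2\one_{\{\sigma\le T\}}$.

Let $\tau_n$ have step size $h=2^{-n}T$, and put $\psi(x)=P[|Z|\ge x]$. By the reflection principle, $p^n(\sigma)=\psi(R_n)$ with $R_n=(1-W_{\underline\sigma})/\sqrt h$. If $g_t$ denotes the density of $W_t$, the law of $R_n$ on $\{h<\sigma\le T\}$ has the density
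\[
\psi(x)\sqrt h\sum_{0<t_i<T}\big(g_{t_i}(1-x\sqrt h)-g_{t_i}(1+x\sqrt h)\big),\qquad x>0.
\]
As $y\to0$, the quotient $(g_t(1-y)-g_t(1+y))/y$ tends to $2g_t(1)/t$ uniformly in $t\in(0,T]$, and $g_t(1)/t$ is the density of $\sigma$. So the expression above converges to $2x\psi(x)P[\sigma\le T]$. Since $\int_0^\infty2x\psi(x)\,dx=1$, Scheff\'e's lemma shows that, given $\sigma\le T$,
\begin{equation}\label{eq:BMlaw}
p^n(\sigma)\longrightarrow\psi(R)\quad\text{in law, where $R$ has the density $2x\psi(x)$.}
\end{equation}
For an independent copy $Z'$ of $Z$, we have $E[\psi(R)]=E[Z^2\wedge Z'^2]=1-\frac12E|Z^2-Z'^2|=1-\frac2\pi$. Therefore
\[
\lim_{n\to\infty}E[r^n_\sigma\,|\,\sigma\le T]=\frac2\pi.
\]

By the Markov property, the same computation gives \eqref{eq:BMlaw} conditionally on any non-null event $F\cap\{s<\sigma\le u\}$ with dyadic $s<u$ and $F\in\F_s$. The events of this form are stable under intersection, and all $p^n(\sigma)$ are measurable with respect to the $\sigma$-field they generate. A limit in probability of $p^n(\sigma)$ would thus be independent of itself given $\sigma\le T$, and have the non-degenerate law of $\psi(R)$. This is impossible, so $r^n_\sigma$ does not converge in probability. By Corollary \ref{cor:lambda}, $\lambda^n$ does not converge in $P_M$-measure. Finally, if $\widehat\vp$ satisfied \eqref{eq:MMVE} along $(\tau_n)$, then \eqref{eq:foc} would give $\gamma\widehat\vp_\sigma(1+r\mu^2)=\mu$ for every accumulation point $r$ of $(r^n_\sigma)$. Then $r^n_\sigma$ would converge almost surely, which we have just excluded.
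\end{example}

For the LMVE investor, timing risk only affects the cost of a deviation to second order. Let $\xi(\vt)$ be the integrand with respect to $M$ in the Galtchouk--Kunita--Watanabe decomposition of $\vt\cdot A_T$. The following statement is Theorem 4.6 of \cite{Cz}. What we add is a proof that is valid for unscheduled jumps.

\begin{thm}\label{thm:LMVE}
A strategy $\vt\in\Theta$ is LMVE if and only if
\begin{equation}\label{eq:LMVE}
a=\gamma c\big(\vt+\xi(\vt)\big)\quad P_B\text{-a.e.},
\end{equation}
that is, if and only if (SC) holds with $K_T\in L^1(P)$ and $\vt=\frac1\gamma\lambda-\xi(\vt)$ in $L^2(M)$.
\end{thm}
\begin{proof}
Let $N_t=E[\vt\cdot S_T|\F_t]$. Expanding the variance in $U_{t_i}(\vt+\delta\one_{(t_i,t_{i+1}]})$ gives
\[
b^nu^n[\vt,\delta]=-m^n(\delta\cdot S)+\gamma v^n(N,\delta\cdot M)+\gamma v^n(N,\delta\cdot A)+\frac\gamma2v^n(\delta\cdot S).
\]
We have $\langle N,\delta\cdot M\rangle=\big(\delta^\top c(\vt+\xi(\vt))\big)\cdot B$. With $e=\gamma c(\vt+\xi(\vt))-a$, Lemma \ref{lem:diff} and parts 1) and 4) of Proposition \ref{prop:asymp} therefore yield
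\begin{equation}\label{eq:u}
u^n[\vt,\delta]=\delta^\top e+\frac\gamma2\big(\delta^\top c\delta+r^n(\delta^\top a)^2\Delta B\big)+o(1).
\end{equation}
If $e=0$, the lower limit is nonnegative. If $\vt$ is LMVE, we take constant $\delta=y\in\Q^d$ and use $r^n\le1$ to get, $P_B$-a.e.,
\[
y^\top e+\frac\gamma2\big(y^\top cy+(y^\top a)^2\Delta B\big)\ge0\quad\text{for all }y\in\R^d.
\]
The gradient at $y=0$ must vanish, so $e=0$.
\end{proof}

\section{Convergence of solutions}\label{sec:conv}
We now ask which strategies are limits of discrete-time myopic strategies. By Lemma \ref{lem:sched}, any limit $r$ of the timing risks satisfies $0\le r\le\one_\Gamma$. For planned partitions there is no further restriction. To see this, we end each period near a jump at a conditional quantile of the jump time.

\begin{prop}\label{prop:any}
For every predictable $r$ with $0\le r\le\one_\Gamma$, there are planned partitions with $|\tau_n|\to0$ and $r^n\to r$ in $P_B$-measure.
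\end{prop}
\begin{proof}
Fix $k\in\mathbb N$, $\ve\in(0,\frac12)$ and a continuous adapted process $h$ with values in $[\ve,1-\ve]$. We construct planned partitions with $|\tau_n|\to0$ such that
\begin{equation}\label{eq:goal}
r^n\to1-h\quad\text{in $P_B$-measure on }\Gamma_k=\gr{\sigma_1}\cup\dots\cup\gr{\sigma_k}.
\end{equation}
This is sufficient. Indeed, $1-r$ is a limit in $P_B$-measure of such processes $h$ with varying $\ve$, and $P_B(\Gamma\setminus\Gamma_k)\to0$. A diagonal sequence thus gives $r^n\to r$ on $\Gamma$, and Lemma \ref{lem:sched} takes care of the complement.

Let $\zeta_1\le\dots\le\zeta_k$ be the increasing rearrangement of $\sigma_1,\dots,\sigma_k$, and put $\zeta_0=0$. The $\zeta_j$ are predictable, and $\zeta_{j-1}<\zeta_j$ on $\{\zeta_j\le T\}$. Given $\delta>0$ and $0<\eta\le\delta/2$, we define a partition $\tau$ recursively from $t_0=0$. Let $F_i$ be the conditional distribution function, given $\F_{t_i}$, of the first $\zeta_j$ strictly after $t_i$, which is $\infty$ if there is none. Then $F_i(t_i)=0$, and $F_i$ is continuous on $[0,T]$ by Lemma \ref{lem:Gamma}. Set
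\[
t_{i+1}=\begin{cases}\min\{t:F_i(t)=h_{t_i}\}&\text{if }F_i\big((t_i+\delta)\wedge T\big)\ge h_{t_i},\\
(t_i+\eta)\wedge T&\text{otherwise.}\end{cases}
\]
We call the first case a quantile step. Clearly $t_{i+1}$ is $\F_{t_i}$-measurable, with $t_i<t_{i+1}\le t_i+\delta$ on $\{t_i<T\}$. A quantile step contains one of the $k$ times $\zeta_j$ with conditional probability at least $\ve$, so the expected number of quantile steps is at most $k/\ve$. At most $T/\eta+1$ other steps are made before $T$ is reached. Hence $\tau$ is a planned partition with $|\tau|\le\delta$.

Fix $j$, suppose that $\zeta_{j-1}+\delta<\zeta_j\le T$, and let $(t_i,t_{i+1}]$ contain $\zeta_j$. Then we are on the event $\{\zeta_{j-1}\le t_i<\zeta_j\}\in\F_{t_i}$, where $F_i$ is the conditional distribution function of $\zeta_j$. If the step is a quantile step, it follows that
\begin{equation}\label{eq:quantile}
p^\tau(\zeta_j)=h_{t_i}.
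\end{equation}
To bound the probability of the other case, fix a deterministic partition $\pi$ with $|\pi|\le\delta/2$ and put $N^u_t=P[\zeta_j\le u|\F_t]$ for $u\in\pi$. Now let $u$ be the first point of $\pi$ with $u\ge\zeta_j$. If the step is not a quantile step, then $t_i\ge\zeta_j-\eta$ and hence $u\le(t_i+\delta)\wedge T$. This gives $N^u_{t_i}=F_i(u)<1-\ve$, so that we are on the event
\[
\big\{\zeta_j\le T\text{ and }N^u_t<1-\ve\text{ for some }t\in[(\zeta_j-\eta)^+,\zeta_j)\big\}.
\]
Since $N^u_{\zeta_j-}=1$ by \eqref{eq:predstop}, its probability tends to zero as $\eta\to0$ for fixed $\delta$.

Let $\tau_n$ be the partition with $\delta=1/n$ and with $\eta$ so small that these $k$ events have probability at most $1/n$. Then \eqref{eq:quantile} holds on $\{\zeta_j\le T\}$ outside a set whose probability tends to zero. As $h$ is continuous, $p^n(\zeta_j)\to h_{\zeta_j}$ in probability on $\{\zeta_j\le T\}$. Part 3) of Proposition \ref{prop:asymp} now gives \eqref{eq:goal}.
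\end{proof}

This leads to the second main result.

\begin{thm}\label{thm:limits}
Let $d=1$ and let $S$ satisfy (SC). A predictable process $\vp$ is the limit in $P_M$-measure of the myopic strategies $\frac1\gamma\lambda^{n}$ along some sequence of planned partitions with $|\tau_n|\to0$ if and only if
\[
\vp=\frac1\gamma\,\frac{\lambda}{1+r\Delta K}\quad P_M\text{-a.e.}
\]
for a predictable $r$ with $0\le r\le\one_\Gamma$. In particular, the myopic strategies converge in $P_M$-measure along every such sequence if and only if $A$ has scheduled jumps, and the limit is then $\frac1\gamma\lambda$.
\end{thm}
\begin{proof}
Every process of this form is a limit by Proposition \ref{prop:any} and Corollary \ref{cor:lambda}. Conversely, if $\vp$ is a limit, then $\lambda/(1+r^n\Delta K)\to\gamma\vp$ $P_M$-a.e.\ along a subsequence. Take $r=\one_\Gamma\limsup r^n$ along this subsequence and use Lemma \ref{lem:sched}.

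If $A$ has scheduled jumps, then $r^n\Delta K\to0$ $P_M$-a.e.\ for every sequence, and so $\lambda^n\to\lambda$. Otherwise $\Gamma\cap\{\Delta K>0\}$ has positive $P_M$-measure, and $r=0$ and $r=\one_\Gamma$ give different limits. Interlacing the two sequences of partitions destroys convergence.
\end{proof}

As a byproduct we obtain the exact defect in the approximation of a predictable process by its discrete-time compensators. Our results on $r^n$ involve only $B$, and any predictable process of square-integrable variation that is null at zero has the form below for a suitable $B$.

\begin{cor}\label{cor:comp}
Let $X$ be as in Corollary \ref{cor:lemma}, and put $X^\tau_T=\sum_iE[\Delta_iX|\F_{t_i}]$. The limits of $E[(X^{\tau_n}_T-X_T)^2]$ along sequences of planned partitions with $|\tau_n|\to0$ are exactly the numbers between $0$ and
\[
E\Big[\sum_{0<t\le T}\one_\Gamma(t)(\Delta X_t)^2\Big].
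\]
So $X^{\tau_n}_T\to X_T$ in $L^2(P)$ for all such sequences if and only if $X$ has scheduled jumps.
\end{cor}
\begin{proof}
By orthogonality of martingale differences, $E[(X^{\tau_n}_T-X_T)^2]=\int v^n(X)/b^n\,dP_B$. The integrands are uniformly integrable, since \eqref{eq:var} bounds them by $E_B[V|\alpha|\,|\cP^n]$. By Proposition \ref{prop:asymp}, the integral therefore differs from $E[\sum_tr^n_t(\Delta X_t)^2]$ by a null sequence. Now apply Lemma \ref{lem:sched}, and Proposition \ref{prop:any} with constant multiples of $\one_\Gamma$.
\end{proof}

By Theorem \ref{thm:limits}, an investor who adapts her trading dates to her information can always recover $\frac1\gamma\lambda$ in the limit. Our last result shows that this may be impossible with deterministic dates. We write $K^\tau_T=\sum_iE[\Delta_iS|\F_{t_i}]^2/\Var[\Delta_iS|\F_{t_i}]$, with $0/0=0$, for the discrete-time mean-variance tradeoff. By Lemma 3.2 of \cite{Cz}, the positions $\vt_i$ of the discrete-time LMVE strategy are determined by the backward recursion
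\begin{equation}\label{eq:rec}
E[\Delta_iS|\F_{t_i}]=\gamma\Cov\Big[\Delta_iS,\sum_{j\ge i}\vt_j\Delta_jS\,\Big|\,\F_{t_i}\Big].
\end{equation}

\begin{thm}\label{thm:hidden}
For every $\mu>0$ there is a market with $d=1$ that admits an equivalent martingale measure, has $\lambda=\mu$ $P_M$-a.e.\ and $K_T=\mu^2$, and has the following properties for \emph{every} sequence of deterministic partitions with $|\tau_n|\to0$.
\begin{itemize}
\item[1)] The LMVE strategy is $\mu/\gamma$, in continuous time and for each $\tau_n$.
\item[2)] $\lambda^n\to\mu/(1+\mu^2)$ in $L^2(M)$.
\item[3)] $K^n_T$ converges in law to an exponential variable with mean $\mu^2/(1+\mu^2)$.
\end{itemize}
\end{thm}
\begin{proof}
Take $\sigma$, $Z$ and the filtration from Lemma \ref{lem:hidden}, and set $S=(\mu+Z)\one_{\gr{\sigma,T}}$. Then $M=Z\one_{\gr{\sigma,T}}$, $\langle M\rangle=\one_{\gr{\sigma,T}}$ and $A=\mu\langle M\rangle$. This gives the values of $\lambda$ and $K_T$, and $\exp(-\mu Z-\mu^2/2)$ is the density of an equivalent martingale measure. With $p_i=P[t_i<\sigma\le t_{i+1}|\F_{t_i}]$ we have
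\[
E[\Delta_iS|\F_{t_i}]=\mu p_i,\qquad\Var[\Delta_iS|\F_{t_i}]=p_i\big(1+(1-p_i)\mu^2\big).
\]

1) For each $\vt\in\Theta$, the variable $\vt\cdot A_T=\mu\vt_\sigma$ is $\F_{\sigma-}$-measurable, so that $\xi(\vt)=0$. Hence $\mu/\gamma$ is the only solution of \eqref{eq:LMVE}. It also solves \eqref{eq:rec}. Indeed, both sides vanish on $\{\sigma\le t_i\}$, while on $\{\sigma>t_i\}$ we have $S_T-S_{t_i}=\mu+Z$ and $\Cov[\Delta_iS,Z|\F_{t_i}]=p_i$.

2) By Lemma \ref{lem:hidden}, $E[p^n(\sigma)]=E[\sum_ip_i^2]\to0$. Since $\lambda^n_\sigma=\mu/\big(1+(1-p^n(\sigma))\mu^2\big)$, the assertion follows by bounded convergence.

3) The variable $K^n_T=\sum_i\mu^2p_i/(1+(1-p_i)\mu^2)$ differs from $\frac{\mu^2}{1+\mu^2}\sum_ip_i$ by at most $\mu^4\sum_ip_i^2$. To find the limit law of $\sum_ip_i$, we use the standard argument for the compensator of a totally inaccessible time. For $z>0$, the factors $(1+z\one_{\{t_i<\sigma\le t_{i+1}\}})/(1+zp_i)$ have conditional mean one, and the product of their numerators is $1+z$. Thus $E[\prod_i(1+zp_i)^{-1}]=(1+z)^{-1}$. As $0\le zp_i-\log(1+zp_i)\le z^2p_i^2$, we obtain $E[\exp(-z\sum_ip_i)]\to(1+z)^{-1}$, which is the Laplace transform of the standard exponential law.
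\end{proof}

\begin{remark}\label{rem:list}
\textbf{1)} In Theorem \ref{thm:hidden}, the LMVE strategy is the same in all models, but its decomposition into a myopic part and a hedging demand is not. The demand $\widehat\vt-\frac1\gamma\lambda$ is zero in continuous time, whereas $\frac1\gamma(\mu-\lambda^n)$ tends to $\frac{\mu^2}{1+\mu^2}\widehat\vt$. The method of \cite{Cz}, which proves convergence of the two parts separately, therefore cannot cover all markets with bounded $K_T$, however small the bound and however the deterministic partitions are chosen.

\textbf{2)} The gap in the proof of Lemma 4.4 of \cite{Cz} is in its last step. There, Fubini's theorem is used to pass from almost sure convergence for each fixed $t$ to convergence $P_B$-a.e. But $P_B$ is not a product measure, and it can charge the graph of a time with a continuous law. Corollary \ref{cor:lemma}, formula \eqref{eq:u} and Theorem \ref{thm:MMVE} give the correct forms of Lemma 4.4, Lemma 4.5 and Proposition 4.16 there. The statement on the MMVE strategy in Corollary 4.17 needs scheduled jumps as well.

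\textbf{3)} The market in Theorem \ref{thm:hidden} has bounded $K_T$ and $v^n(M)\le v^n(S)$. It thus satisfies the hypotheses of Lemma 5.2, Lemma 5.3 (with constant integrands) and Corollary 5.4 in \cite{Cz}, and violates their conclusions. Theorems 5.5 and 5.9 there assume that $v^n(A)/v^n(M)\to0$ in $L^\infty(P_M)$. By Proposition \ref{prop:asymp}, this ratio is asymptotically $r^n\Delta K$. So by Corollary \ref{cor:lambda}, its convergence to zero in $P_M$-measure is necessary and sufficient for $\lambda^n\to\lambda$ in $P_M$-measure.

\textbf{4)} Theorem \ref{thm:limits} describes the limits along planned partitions. Theorem \ref{thm:hidden} shows that deterministic partitions may reach only some of them. We do not determine this smaller set for a general market.
\end{remark}

\appendix
\section{A predictable time hidden from all deterministic partitions}
We announce a time by a sequence of exponential waiting times with rapidly decreasing means. A partition can only profit from the announcement where its step size is comparable to one of these means. By choosing the means at random, we make this unlikely for every small step size.

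\begin{lemma}\label{lem:hidden}
There is a filtered probability space with a predictable time $0<\sigma<T$ and an $\F_\sigma$-measurable standard normal variable $Z$, independent of $\F_{\sigma-}$, such that
\[
E\Big[\sum_iP[t_i<\sigma\le t_{i+1}|\F_{t_i}]^2\Big]\longrightarrow0
\]
along every sequence of deterministic partitions with $|\tau_n|\to0$.
\end{lemma}
\begin{proof}
We first work on $[0,\infty)$. Let $Y,Z,e_1,e_2,\dots$ be independent, with $Y$ uniform on $[0,1]$, $Z$ standard normal and the $e_k$ standard exponential. Set
\[
\ell_1=1,\qquad\ell_k=\exp\big(-(k+Y)^2\big)\ \text{ for }k\ge2,\qquad\theta_k=\sum_{j\le k}\ell_je_j,\qquad\theta=\lim_{k\to\infty}\theta_k.
\]
Then $E[\theta-\theta_k|Y]=\sum_{j>k}\ell_j\le2\ell_{k+1}$, and in particular $\theta<\infty$. Let $(\G_t)$ be the usual augmentation of the filtration generated by $Y$ and the processes $\one_{\{\theta_k\le t\}}$ and $Z\one_{\{\theta\le t\}}$. The time $\theta$ is predictable, since $(\theta_k)$ announces it. Up to null sets, $\G_{\theta-}$ is generated by $Y$ and the $e_k$, so it is independent of $Z$.

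Fix $s\ge0$ and $h>0$, and put $p=P[s<\theta\le s+h|\G_s]$. Before $\theta_k$, everything observed is a function of $Y,e_1,\dots,e_{k-1}$. The lack of memory of $e_k$ therefore gives
\[
p\le P[\theta_k\le s+h|\G_s]\le h/\ell_k\qquad\text{on }\{\theta_k>s\}.
\]
Splitting according to this event, we obtain for every $k$ that
\begin{equation}\label{eq:scale}
E[p^2|Y]\le\frac h{\ell_k}P[s<\theta\le s+h|Y]+P[\theta_k\le s<\theta|Y]\le h\Big(\frac h{\ell_k}+\frac{2\ell_{k+1}}h\Big).
\end{equation}
For the second inequality, condition on all variables except $e_1$. The two events then confine $e_1$, whose density is at most one, to intervals of lengths $h$ and $\theta-\theta_k$.

Now let $h=\exp(-y^2)$ with $y\ge3$, and use \eqref{eq:scale} with $k=\lfloor y-Y\rfloor\ge2$. The fractional part $f=y-Y-k$ is uniform on $[0,1)$, and
\[
\frac h{\ell_k}=e^{(y-f)^2-y^2}\le e^{-fy},\qquad\frac{\ell_{k+1}}h=e^{y^2-(y+1-f)^2}\le e^{-2(1-f)y}.
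\]
Taking expectations gives
\begin{equation}\label{eq:log}
E[p^2]\le\frac{2h}{\sqrt{\log(1/h)}}\qquad\text{for all }s\ge0\text{ and }0<h\le e^{-9}.
\end{equation}

To pass to $[0,T]$, let $\kappa(t)=-\log(1-t/T)$, $\F_t=\G_{\kappa(t)}$ and $\sigma=\kappa^{-1}(\theta)$. Fix $T'<T$. The intervals of $\tau_n$ inside $[0,T']$ have images under $\kappa$ whose maximal length tends to zero and whose total length is at most $\kappa(T')$. By \eqref{eq:log}, their contribution to the expectation in the lemma tends to zero. The other intervals contribute at most $P[\sigma>T'-|\tau_n|]$. The assertion follows by letting first $n\to\infty$ and then $T'\uparrow T$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BC} S.~Basak and G.~Chabakauri. Dynamic mean-variance asset allocation. \emph{Rev. Financ. Stud.} 23 (2010), 2970--3016.
\bibitem{BSV} M.~Beiglb\"ock, W.~Schachermayer and B.~Veliyev. A short proof of the Doob--Meyer theorem. \emph{Stochastic Process. Appl.} 122 (2012), 1204--1209.
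\bibitem{Cz} C.~Czichowsky. Time-consistent mean-variance portfolio selection in discrete and continuous time. \emph{Finance Stoch.} 17 (2013), 227--271. Statements and numbering are quoted from arXiv:1205.4748.
\bibitem{DD} C.~Dellacherie and C.~Dol\'eans-Dade. Un contre-exemple au probl\`eme des laplaciens approch\'es. \emph{S\'eminaire de Probabilit\'es V}, Lecture Notes in Math.~191, Springer, 1971, 127--137.
\bibitem{DM} C.~Dellacherie and P.-A.~Meyer. \emph{Probabilities and Potential B}. North-Holland, 1982.
\bibitem{De} S.~Desmettre. Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions. arXiv:2610.18376, 2026.
\bibitem{FGS} C.~Fontana, Z.~Grbac and T.~Schmidt. Term structure modelling with overnight rates beyond stochastic continuity. arXiv:2202.00929, 2022.
\bibitem{JS} J.~Jacod and A.~N.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Second edition, Springer, 2003.
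\bibitem{Ja} A.~Jakubowski. An almost sure approximation for the predictable process in the Doob--Meyer decomposition theorem. \emph{S\'eminaire de Probabilit\'es XXXVIII}, Lecture Notes in Math.~1857, Springer, 2005, 158--164.
\bibitem{Ka} J.~Kallsen. A utility maximization approach to hedging in incomplete markets. \emph{Math. Methods Oper. Res.} 50 (1999), 321--338.
\bibitem{LN} D.~Li and W.-L.~Ng. Optimal dynamic portfolio selection: multiperiod mean-variance formulation. \emph{Math. Finance} 10 (2000), 387--406.
\bibitem{Ma} H.~Markowitz. Portfolio selection. \emph{J. Finance} 7 (1952), 77--91.
\bibitem{Rao} K.~M.~Rao. On decomposition theorems of Meyer. \emph{Math. Scand.} 24 (1969), 66--78.
\bibitem{S08} M.~Schweizer. Local risk-minimization for multidimensional assets and payment streams. \emph{Banach Center Publ.} 83 (2008), 213--229.
\bibitem{Si} P.~Siorpaes. On a dyadic approximation of predictable processes of finite variation. \emph{Electron. Commun. Probab.} 19 (2014), no.~22, 1--12.
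\bibitem{St} R.~H.~Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.} 23 (1955--56), 165--180.
\end{thebibliography}
\end{document}
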